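# Singly-Connected Path Diagrams with Hidden and Selection Variables: Testable Implications, Canonical Form and Sharp Bounds on Causal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial covariances in a singly-connected path diagram factorize and never exhibit Simpson's paradox. We solve the inverse problem for linear Gaussian models, allowing singular error covariances and any number of hidden variables and of selection variables (variables fixed by conditioning). An exactly known covariance matrix of $n$ variables arises from such a diagram if and only if it factorizes over a tree and its minors obey a sign rule that strengthens the absence of Simpson's paradox. Constraints on boundedly many variables do not suffice. All the singly-connected diagrams that produce the matrix reduce to one two-colored forest, which can be computed in $O(n^4)$ arithmetic operations. The forest gives the least numbers of hidden and selection variables in these diagrams. For two variables in the same tree of the forest, it also decides whether one can be a cause of the other, and gives sharp bounds on the effect when it is.

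## 1. Introduction

A path diagram displays a linear structural equation model as a graph, with a directed edge for each nonzero path coefficient and a bidirected edge for each nonzero error covariance (Wright, 1921). It is singly-connected if it has no cycle once the arrowheads are ignored. Peña (2020a) proved that partial covariances in such a diagram factorize along paths, and that conditioning never reverses their sign. His results start from a known diagram and a known conditioning set. In applications the diagram is unknown, some variables are not measured, and the sample may have been selected on others. The available covariance matrix is then a partial covariance matrix given an unknown set. This raises three questions. Can the matrix come from a singly-connected diagram at all? What do the diagrams that produce it have in common? What does it say about causal effects? We answer all three, for linear Gaussian models and an exactly known matrix.

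The closest earlier work concerns Gaussian latent tree models, which have neither colliders nor selection. Shiers et al. (2016) describe their covariance matrices completely by constraints on three and four variables, building on Bekker and de Leeuw (1987) and Sullivant (2008). Leung and Drton (2018) allow observed inner nodes, and Choi et al. (2011) reconstruct the tree. Colliders are allowed by Rebane and Pearl (1987) and, with hidden nodes, by Sepehr and Materassi (2019), but these works use independence statements and exclude selection. Ancestral graphs (Richardson and Spirtes, 2002) allow hidden and selection variables, but record only conditional independences. Dai et al. (2025) study rank constraints under selection, and observe that a hidden common cause and selection on a sum give the same vanishing tetrads. Cai and Kuroki (2008) identify effects under selection when the diagram is known. Peña (2020b) extends his factorization to more diagrams, again in the forward direction. We know of no earlier complete description, canonical form or sharp effect bounds for the model studied here.

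Section 2 characterizes the covariance matrices. Section 3 introduces the canonical forest, and Section 4 uses it to bound causal effects. Section 5 gives examples and Section 6 discusses limitations. The proofs are in the appendices.

## 2. Testable Implications

Let $\Sigma=(\sigma_{XY})$ be a positive definite matrix indexed by a set $O$ of $n$ observed variables. Consider a Gaussian model $V=\Lambda^TV+\epsilon$ whose path diagram has a forest as its underlying graph. The error covariance matrix $\Omega$ is positive semidefinite, so a hidden variable may be an exact function of its parents. Partition $V$ into $O$, the hidden variables $H$ and the selection variables $Z$. We call the model an *explanation* of $\Sigma$ if $O\cup Z$ has a nonsingular covariance matrix and $\Sigma$ is the partial covariance matrix of $O$ given $Z$. Thus explanations are always singly-connected.

A *binary tree on $O$* is a tree $T$ whose leaves are the elements of $O$ and whose other nodes have degree three. Paths may consist of one node, and *disjoint* means node-disjoint. Consider two conditions on $\Sigma$ and $T$.

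**(F)** If an edge of $T$ splits $O$ into $A$ and $B$, then $\operatorname{rank}\Sigma_{AB}\le 1$.

**(S)** There are signs $s_{XY}\in\{-1,1\}$ such that
$$s_{A_1B_1}\cdots s_{A_kB_k}\,\det(\sigma_{A_iB_j})_{i,j=1}^k\ \ge 0$$
whenever the paths in $T$ from the leaves $A_i$ to the leaves $B_i$ are pairwise disjoint.

Condition (F) says that covariances factorize across each edge. To interpret (S), let $A_1=X$, $B_1=Y$ and $A_i=B_i$ for $i\geq 2$. The determinant is then a positive multiple of $\sigma_{XY\cdot A_2\dots A_k}$, so (S) excludes Simpson's paradox. The remaining inequalities exclude the same reversal when one adjusts for $B_2,\dots,B_k$ using $A_2,\dots,A_k$ as instruments.

**Theorem 1.** *The matrix $\Sigma$ has an explanation if and only if (F) and (S) hold for some binary tree on $O$. In that case, (S) holds for every binary tree that satisfies (F).*

One might hope that factorization and the absence of the ordinary paradox suffice, or that constraints on four variables do, as they do for latent trees. Neither is true.

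**Theorem 2.** *For every $k\ge2$ there is a positive definite matrix on $4k$ variables with the following properties. It satisfies (F) for some tree. Every $\sigma_{XY\cdot U}$ is nonzero, with a sign that does not depend on $U$. Dropping any variable, or conditioning on it, gives a matrix that has an explanation. The matrix itself has no explanation.*

## 3. The Canonical Forest

The *graph* of a symmetric matrix $M$ has an edge $uv$ when $u\ne v$ and $M_{uv}\neq0$. We call $M$ *signed* if its nodes are partitioned into $P$ and $Q$ with $M_{PP}\succeq0$ and $M_{QQ}\preceq0$. The *color* of a node is $c_v=1$ on $P$ and $c_v=-1$ on $Q$. A *signed forest for $\Sigma$* is an invertible signed matrix whose graph is a forest, with
$$O\subseteq P\qquad\text{and}\qquad (M^{-1})_{OO}=\Sigma .$$
It is *reduced* if every unobserved node, i.e. every node outside $O$, has degree at least three.

Each explanation gives a signed forest. Take a node $v\in P$ for each variable in $O\cup H$, and a node $v'\in Q$ for the equation of each variable in $V$. Let $L$ consist of the columns $O\cup H$ of $I-\Lambda^T$. The *split forest* of the explanation is
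$$\begin{pmatrix}0&L^T\\ L&-\Omega\end{pmatrix}.\tag{1}$$
Unobserved nodes of degree at most two can be removed from it by Schur complements (Lemma 11). We call this process *reduction*.

Colliders create zeros in $\Sigma$, which hide the tree. We remove them by passing to
$$R=(\Sigma^{-1}+I)^{-1}.$$
This is the partial covariance matrix given a noisy child of every observed variable. Such conditioning opens paths and closes none.

**Theorem 3.**

*(a) The matrix $\Sigma$ has an explanation if and only if it has a reduced signed forest. This forest is unique, up to renaming the unobserved nodes and multiplying the row and column of each by a nonzero constant. We call it the* canonical forest. *The split forest of every explanation reduces to it.*

*(b) With $O(n^4)$ arithmetic operations and comparisons, one can compute the canonical forest or determine that $\Sigma$ has no explanation.*

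*(c) Let $X_1,X_2,X_3\in O$ be distinct, with $R_{X_1X_2}R_{X_1X_3}R_{X_2X_3}\ne0$. In every explanation, the node where the three paths between them meet is a collider on one of these paths if and only if the product is negative.*

So the colors separate hidden common causes from common effects. The canonical forest also measures how much hidden structure is needed. For a signed forest, put
$$\kappa(M)=|Q|-\dim\ker M_{PP}.$$

**Theorem 4.** *Let $M$ be the canonical forest of $\Sigma$. Every explanation has $|H|\ge|P\setminus O|$ and $|Z|\ge\kappa(M)$, and one explanation attains both bounds. There is an explanation with positive definite $\Omega$ if and only if $M_{QQ}$ is negative definite.*

Bidirected edges are not counted in $|H|$. In particular, $\Sigma$ has an explanation without selection exactly when $\kappa(M)=0$. Latent tree models are the case $Q=\emptyset$.

## 4. Causal Effects

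Let $M$ be the canonical forest. Let $X\neq Y$ be observed nodes in the same tree of $M$, which is equivalent to $R_{XY}\ne0$, and let $\pi$ be the path between them. For $v$ on $\pi$, let $T_v$ be the set of nodes still connected to $v$ when the edges of $\pi$ are deleted. The *slack* of $v$ is
$$g_v=\min\{|x^TMx| : x_v=1,\ x\text{ is supported on the nodes of }T_v\text{ with color }c_v\}.$$
Let $J$ be the tridiagonal matrix on $\pi$ with diagonal entries $c_vg_v$ and the off-diagonal entries of $M$.

Walk from $X$ to $Y$ and cut every edge that leads from $P$ to $Q$. Then delete $X$. Call the remaining subpaths *pieces*, and define
$$\ell_{XY}=\frac{\prod_{uv\in\pi}|M_{uv}|}{\prod_{\text{pieces }U}|\det J_{UU}|}.\tag{2}$$
The denominator is nonzero, and rescaling unobserved nodes does not change $\ell_{XY}$. Define $\ell_{YX}$ by walking in the other direction.

Finally, let $S$ be the union of $T_X$ and the sets $T_q\setminus\{q\}$ for $q\in\pi\cap Q$. Consider the following rank condition.

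**(A)** If $x\in\mathbb R^P$ satisfies $M_{PP}x=0$ and $(M_{QP}x)_q=0$ for all $q\in S\cap Q$, then $x$ vanishes on $S\cap P$.

When $X$ is an ancestor of $Y$ in an explanation, the causal effect of $X$ on $Y$ is the product of the coefficients on the directed path. It refers to the population before selection.

**Theorem 5.** *Let $X\ne Y$ be observed nodes in the same tree of the canonical forest. Then $X$ is an ancestor of $Y$ in some explanation if and only if (A) holds. In every such explanation, the causal effect $\tau$ has the sign of $R_{XY}$ and*
$$\ell_{XY}\le|\tau|\le 1/\ell_{YX}.$$
*If (A) holds, then the lower bound and every value strictly between the bounds are attained.*

Neither the diagram nor the number, location or strength of the selection variables has to be known.

## 5. Causal Phenomena Revisited

**Example 6.** Let $n\ge3$ standardized variables have a common correlation $\rho\neq0$. All tetrad differences vanish, whatever the sign of $\rho$, and the canonical forest is a star. If $\rho>0$ its center is in $P$, and the minimal explanation has one hidden variable and no selection. If $\rho<0$ its center is in $Q$ and $M_{PP}=I/(1-\rho)$. Then $\kappa=1$, so no number of hidden variables explains the matrix without selection.

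**Example 7.** Peña (2020a) corrects for selection on a child of the effect by using variances from the unselected population. Suppose instead that two causes of $X$ are measured, so that
$$X=W_1+W_2+\epsilon_X,\qquad Y=X+\epsilon_Y,\qquad Z=Y+\epsilon_Z,$$
where $W_1$, $W_2$ and the errors are independent standard normal variables. Let $\Sigma$ be the covariance matrix of $(W_1,W_2,X,Y)$ given $Z$. Its canonical forest has a single node in $Q$, adjacent to $W_1$, $W_2$ and $X$, and
$$M_{PP}=I_2\oplus\begin{pmatrix}1&-1\\-1&2\end{pmatrix}.$$
Thus $\kappa=1$, and selection is detected from the selected data alone. Theorem 5 places the effect of $X$ on $Y$ in $[1/2,1]$. The true effect is the upper endpoint. The direct and reverse regressions between $X$ and $Y$ give only $[1/2,4/3]$.

Without selection, the entry $2$ becomes $1$. Then $\kappa=0$ and both bounds equal $1$. Moreover, (A) fails from $Y$ to $X$, so $Y$ is not a cause of $X$ in any explanation.

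## 6. Discussion

Factorization and a determinantal form of the absence of Simpson's paradox are all that a singly-connected diagram implies for a covariance matrix when hidden and selection variables are allowed. The canonical forest is a complete invariant: two such models give the same matrix exactly when they reduce to the same forest, up to the renaming and rescaling in Theorem 3.

The results concern population covariances, and we make no finite-sample claims. The counts and bounds range over singly-connected explanations only. Selection means conditioning on values. This also covers restricting a single selection variable to an interval, because that gives the same covariances as conditioning on a suitably noisy child of it. It does not in general cover several interval restrictions. Statistical tests of (F) and (S), and diagrams with few cycles, are natural next steps.

## Appendix A: Proofs of Sections 2 and 3

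Several tools below are classical. Signed matrices are limits of the quasi-definite matrices of Vanderbei (1995). Lemma 9 is the forest case of the path expansion of minors (Jones and West, 2005; Sullivant et al., 2010). Lemma 15 adapts the reconstruction of trees with group-valued weights (Bandelt and Steel, 1995).

We write $M[U]$ for the principal submatrix on $U$, and $M[-U]$ for the one on its complement. The diagonal matrix $I_O$ has ones on $O$ and zeros elsewhere. Deleting an edge $uv$ splits a tree in two, and the part containing $v$ is the *branch at $u$ with root $v$*.

We use two standard facts about an invertible matrix $M$. The block $M[U]$ is invertible if and only if $M^{-1}[-U]$ is. In that case, the Schur complement of $M[U]$ is the inverse of $M^{-1}[-U]$. Taking this complement is called *pivoting* on $U$.

**Lemma 8.** *Let $M$ be signed.*

1. *$\det M[U]\prod_{v\in U}c_v\ge0$ for all $U$.*
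2. *If $M$ is invertible, then $M^{-1}$ is signed with the same colors.*
3. *If $Mz=0$, then $z_P^TM_{PP}z_P=0$.*
4. *If $M$ is semidefinite and its graph is a tree, then its proper principal submatrices are definite.*

*Proof.* When $M_{PP}$ and $M_{QQ}$ are definite, 1 and 2 follow by taking Schur complements. The general case follows by taking limits. For 3, the equations $z_P^T(Mz)_P=0=z_Q^T(Mz)_Q$ give $0\le z_P^TM_{PP}z_P=z_Q^TM_{QQ}z_Q\le 0$.

If 4 fails, then $M$ has a null vector $x$ with $x_u=0\ne x_v$ for some edge $uv$. Let $x'$ be its restriction to the branch at $u$ with root $v$. Then $x'^TMx'=0$ but $(Mx')_u\ne0$, which contradicts semidefiniteness. ∎

For a path $\pi$, let $w(\pi)=\prod_{uv\in\pi}(-M_{uv})$.

**Lemma 9.** *Let $M$ be an invertible symmetric matrix whose graph is a forest, and let $A$ and $B$ be lists of $k$ nodes. At most one system of disjoint paths joins the entries of $A$ to those of $B$ in some order. If there is none, then $\det (M^{-1})_{AB}=0$. If there is one, consisting of paths $\pi_i$ from $A_i$ to $B_i$, then*
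$$\det (M^{-1})_{AB}=\frac{\det M[-\bigcup_i\pi_i]}{\det M}\prod_i w(\pi_i).$$

*Proof.* A system uses an edge exactly when an odd number of endpoints, counted with multiplicity, lie on one side of it. This gives uniqueness.

For any invertible matrix $K$, the matrix determinant lemma gives
$$\det K\,\det(K^{-1})_{AB}=\text{the coefficient of }x_1\cdots x_k\text{ in }\det\Big(K+\sum_i x_ie_{B_i}e_{A_i}^T\Big).\tag{3}$$
Take $K=M$ and expand over permutations. A term containing every $x_i$ uses all the arcs $B_i\to A_i$. Removing them leaves disjoint paths from $A$ to $B$ and a permutation of the other nodes. A path $\pi_i$ with $j$ edges closes to a cycle of sign $(-1)^j$. The formula follows. ∎

**Lemma 10.** *The split forest of an explanation is a signed forest for $\Sigma$, with $P\setminus O=H$ and $\kappa=|Z|$. Conversely, a signed forest $M$ for $\Sigma$ yields an explanation with $H=P\setminus O$ and $|Z|=\kappa(M)$. Its matrix $\Omega$ is positive definite if $M_{QQ}\prec0$.*

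*Proof.* The edges of (1) are $vv'$ for $v\notin Z$, $uv'$ for $u\to v$ with $u\notin Z$, and $u'v'$ for $u\leftrightarrow v$. They form a forest. If all the columns of $I-\Lambda^T$ are kept in (1), the matrix is invertible and the $V$-block of its inverse is the covariance matrix of $V$. Hence (1) is invertible exactly when the covariance matrix of $Z$ is. The $O$-block of its inverse is then the partial covariance matrix given $Z$. Also $\kappa=|V|-|O\cup H|=|Z|$.

For the converse, we first make $M_{PP}$ zero. While it is nonzero, its graph has a leaf or isolated node $v$ with $M_{vv}>0$. Let $a$ be column $v$ of $M_{PP}$. Subtract $aa^T/M_{vv}$ from $M_{PP}$, and add a node to $Q$ with diagonal entry $-M_{vv}$ and off-diagonal entries $a$. Pivoting on the new node undoes the change. The change subdivides an edge or adds a leaf, and it leaves $M_{PP}$ semidefinite with rank lower by one. So we still have a signed forest for $\Sigma$, with the same $\kappa$.

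The matrix now has the shape (1), and invertibility forces $L$ to have full column rank. A nonzero term of a maximal minor of $L$ matches each $v\in P$ to a distinct neighbor $v'\in Q$. Rescale $v'$ so that $L_{v'v}=1$. For each of the $|Q|-|P|=\kappa$ unmatched nodes, create a selection variable $z$ and name the node $z'$. Put $\lambda_{uv}=-L_{v'u}$ for $u\ne v$. The diagram arises from the forest by contracting the matched edges, so it is singly-connected. Its split forest is the given matrix. ∎

**Lemma 11.** *Let $h$ be an unobserved node of degree at most two in a signed forest $M$ for $\Sigma$. Pivoting on $h$, or on $h$ and an unobserved neighbor, gives a smaller signed forest for $\Sigma$. The step does not join different trees, does not increase $|P\setminus O|$ or $\kappa$, and preserves $M_{QQ}\prec 0$.*

*Proof.* If $M_{hh}\ne0$, pivot on $h$. This deletes $h$, and joins its neighbors if there are two. The block with the color of $h$ is replaced by its own Schur complement, which has the same nullity. The other block gains a semidefinite term of the correct sign and of rank at most one.

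If $M_{hh}=0$, then semidefiniteness forces all neighbors of $h$ to have the opposite color. Row $h$ of $MM^{-1}=I$ gives $\sum_u M_{hu}(M^{-1})_{uO}=0$. Since row $h$ of $M$ is nonzero and $\Sigma$ is nonsingular, some neighbor $w$ is unobserved. Pivot on $\{h,w\}$, a block of determinant $-M_{hw}^2$. On the quadratic form, this deletes $x_h$ and eliminates $x_w$ by the equation $\sum_uM_{hu}x_u=0$. So $w$ is deleted if $h$ is a leaf, and otherwise $w$ is rescaled and merged into the other neighbor. The block with the color of $h$ loses a zero row and column, and the other block is restricted to a hyperplane.

In both cases the result is a signed forest. The nullity of $M_{PP}$ falls by at most one, and only when $|Q|$ falls by one. Definiteness of $M_{QQ}$ is preserved by each operation described. ∎

For $t>0$, let $R_t=(\Sigma^{-1}+tI)^{-1}$.

**Lemma 12.**

1. *If $M$ is symmetric and invertible with $(M^{-1})_{OO}=\Sigma$, then $M+tI_O$ is invertible and its inverse has $O$-block $R_t$.*
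2. *For a given tree, $\Sigma$ satisfies (F) if and only if $R_t$ does.*
3. *If $\Sigma$ satisfies (S), then so does $R_t$, with the same signs. In that case $(R_t)_{XY}\ne0$ whenever $X$ and $Y$ are connected in the graph of $\Sigma^{-1}$.*

*Proof.* For 1, pivot on the unobserved nodes. For 2, if $A$ and $B$ partition $O$, then $(\Sigma^{-1})_{AB}=-\Sigma_{AA}^{-1}\Sigma_{AB}(\Sigma^{-1})_{BB}$. So inversion preserves the rank of this block, and adding a diagonal matrix does too.

For 3, apply (3) to $\Sigma^{-1}+tI$ and expand in $t$. This gives
$$\det(I+t\Sigma)\,\det (R_t)_{AB}=\sum_{U\subseteq O\setminus(A\cup B)}t^{|U|}\det\Sigma_{AU,BU}.$$
Adding one-node paths at the leaves in $U$ preserves disjointness, so every term has the required weak sign. Now let $A=X$ and $B=Y$, and let $U$ be the complement of a shortest path from $X$ to $Y$ in the graph of $\Sigma^{-1}$. Then $\sigma_{XY\cdot U}$ is a corner entry of the inverse of a tridiagonal matrix with nonzero off-diagonal entries. So this term is nonzero, and no cancellation is possible. ∎

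Call a symmetric matrix $W$ on the nodes of a tree *multiplicative* if it has no zero entry and $W_{uw}W_{vv}=W_{uv}W_{vw}$ whenever $v$ lies on the path from $u$ to $w$. Any nonzero values on the diagonal and the edges determine one such matrix.

**Lemma 13.** *Let $M$ be a reduced signed forest for $\Sigma$, and let $W=(M+I_O)^{-1}$. Then $W$ is multiplicative on each tree, and $W_{vv}$ has sign $c_v$. For $i,j,k,l\in O$, the forest contains disjoint paths from $i$ to $j$ and from $k$ to $l$ if and only if*
$$\det R_{ik,jl}\ne0\quad\text{and}\quad\det R_{il,jk}\ne0.\tag{4}$$

*Proof.* Let $N=M+I_O$, and let $U$ be the complement of a union of at most two paths. We claim that $N[U]$ is invertible. Suppose that $z\neq0$ is a null vector. By Lemma 8(3), $z$ vanishes on $O$. Each unobserved $v\in U$ has at least three branches, so one of them lies in $U$. Among all pairs $(v,B)$ with $z_v\ne0$ and $B\subseteq U$ a branch at $v$, choose one with $B$ smallest. Then $z$ vanishes on $B$, since an unobserved node of $B$ has a smaller branch inside $B$. The row of the root $r$ of $B$ now reads $N_{rv}z_v=0$, a contradiction.

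The claim and Lemmas 8 and 9 give multiplicativity, the signs, and the necessity of (4). Conversely, suppose that (4) holds but the two disjoint paths do not exist. By Lemma 9, the pairings $il|jk$ and $ik|jl$ are both realized by disjoint paths. Then the four nodes lie in one tree, and some edge separates $\{i,l\}$ from $\{j,k\}$. Both paths of the second pairing use this edge, a contradiction. ∎

**Lemma 14.** *If $\Sigma$ has a reduced signed forest $M$, then some binary tree satisfies (F), and every such tree satisfies (S).*

*Proof.* Let $F$ be the graph of $M$. Join its trees by arbitrary extra edges, move each observed non-leaf to a new pendant leaf, and resolve the nodes of degree above three. For each edge of the resulting binary tree, all the paths of $F$ between its two sides share a node. So Lemma 9 gives (F). This argument does not use signs.

Now let $T$ be any binary tree satisfying (F). If the paths from $i$ to $j$ and from $k$ to $l$ are disjoint in $F$, then they are disjoint in $T$. This is clear if $i=j$ or $k=l$. Otherwise some edge of $T$ separates the four leaves into two pairs. By (4) and Lemma 12(2), the pairs must be $ij|kl$.

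If $X$ and $Y$ are joined by a path $\pi$ in $F$, set
$$s_{XY}=\operatorname{sign}w(\pi)\prod_{v\in\pi}c_v,\tag{5}$$
and otherwise set $s_{XY}=1$. Suppose that the paths from $A_i$ to $B_i$ are disjoint in $T$ and that $\det\Sigma_{AB}\ne0$. By Lemma 9, $F$ contains a disjoint system from $A$ to $B$. Its pairing is disjoint in $T$ as well, so by uniqueness it joins each $A_i$ to $B_i$. Lemmas 9 and 8(1) now give (S). ∎

**Lemma 15.** *Suppose that $R$ has no zero entry and satisfies (F) for $T$. Then one can construct an invertible symmetric matrix $M$ with $(M^{-1})_{OO}=\Sigma$ such that its graph arises from $T$ by contracting edges, its unobserved nodes have degree at least three, and $(M+I_O)^{-1}$ is multiplicative.*

*Proof.* We first extend any symmetric matrix $R$ without zeros that satisfies (F) to a multiplicative matrix $W$ on $T$. For $n\le2$, take $W=R$. Otherwise choose leaves $i,j$ with a common neighbor $h$. By (F), there is $\beta\ne0$ with $R_{jk}=\beta R_{ik}$ for all $k\ne i,j$. Delete $j$, rename $i$ as $h$, and replace its diagonal entry by $R_{ij}/\beta$. Extend this smaller matrix by induction. Then set
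$$W_{ih}=R_{ij}/\beta,\qquad W_{jh}=R_{ij},\qquad W_{ii}=R_{ii},\qquad W_{jj}=R_{jj}.$$
The multiplicative rule gives $W_{OO}=R$.

If an edge has $W_{uv}^2=W_{uu}W_{vv}$, then rows $u$ and $v$ of $W$ are proportional. Contract all such edges and keep one row from each class. Our $R$ is nonsingular, so a class contains at most one observed node, and we keep its row. The result is multiplicative on a tree $F$ whose unobserved nodes have degree at least three.

Root $F$ and write $p$ for the parent of $v$. Let $E$ have unit diagonal, entries $E_{vp}=-W_{vp}/W_{pp}$, and zeros elsewhere. By multiplicativity, $D=EWE^T$ is diagonal. Its entries are $W_{vv}$ at the root and $W_{vv}-W_{vp}^2/W_{pp}$ elsewhere, all nonzero. Hence $W^{-1}=E^TD^{-1}E$ has graph $F$. Put $M=W^{-1}-I_O$. Pivoting on its unobserved nodes gives $R^{-1}-I=\Sigma^{-1}$. ∎

The next lemma is the main step of the converse. It turns inequalities on observed minors into semidefiniteness of the unobserved blocks.

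**Lemma 16.** *If, in addition, (S) holds for $T$, then the matrix $M$ of Lemma 15 is a signed forest for $\Sigma$.*

*Proof.* The case $n=1$ is trivial. Let $F$ be the graph of $M$. For $t>0$, write $d(U)=\det(M+tI_O)[U]$ and $\delta(U)=\operatorname{sign}d(U)$. The $v$th diagonal entry of $(M+tI_O)^{-1}$ is $d(F-v)/d(F)$, and $d(F-v)$ is the product of $d(B)$ over the branches $B$ at $v$. So $d(B)\neq0$ for every branch when $t=1$, and hence for all but finitely many $t$. Fix such a $t$. As $R$ has no zeros, the graph of $\Sigma^{-1}$ is connected. By Lemma 12, $R_t$ has no zeros and satisfies (S).

Let $B_1,\dots,B_k$ be disjoint branches. In each $B_i$, choose a path $\pi_i$ through the root with observed endpoints $a_i,b_i$. This is possible because the root is observed or has two further branches. The corresponding paths in $T$ are disjoint. Deleting $\pi_i$ separates the rest of $B_i$ from the rest of $F$, so the factors $d(B_i-\pi_i)$ cancel in the following ratio. By (S) and Lemma 9,
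$$0\le\frac{\det((R_t)_{a_ib_j})}{\prod_i(R_t)_{a_ib_i}}=\frac{d(F-\bigcup_iB_i)\,d(F)^{k-1}}{\prod_i d(F-B_i)}.$$
For the two sides of one edge, this gives $\delta(F)=\delta(B)\,\delta(F-B)$. Substituting back,
$$\delta\Big(F-\bigcup_iB_i\Big)\,\delta(F)\prod_i\delta(B_i)\ge0.\tag{6}$$

Define $c_v=\delta(F)\,\delta(F-v)$. It equals $1$ on $O$, since $R_t$ is positive definite. If a branch $B$ consists of its root $v$ and smaller branches $B_1,\dots,B_r$, then
$$c_v=\delta(F)\,\delta(F-B)\prod_i\delta(B_i)=\delta(B)\prod_i\delta(B_i).$$
By induction $\delta(B)=\prod_{v\in B}c_v$, and therefore also $\delta(F)=\prod_{v}c_v$.

The complement of a connected set $U$ is a disjoint union of branches. So (6) gives $d(U)\prod_{v\in U}c_v\ge0$. Multiplying over components extends this to every $U$. Thus all principal minors of the $P$-block of $M+tI_O$, and of the negative of its $Q$-block, are nonnegative. Hence $M+tI_O$ is signed. Let $t\to0$ along a sequence on which the coloring is constant. ∎

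*Proof of Theorem 1.* An explanation gives a reduced signed forest by Lemmas 10 and 11, and then Lemma 14 applies. Conversely, assume (F) and (S). The matrix $\Sigma$ is block diagonal with respect to the components of the graph of $\Sigma^{-1}$. Each block satisfies (F) and (S) for the restricted tree, and its block of $R$ has no zeros by Lemma 12. Lemmas 15 and 16 give a signed forest for each block. Apply Lemma 10 to their direct sum. ∎

*Proof of Theorem 3.* (a) By Lemmas 10 and 11, only uniqueness remains. By Lemma 13, $R$ determines which observed nodes lie in the same tree, and which pairs of paths between observed nodes are disjoint. A partition $A|B$ of the observed nodes of a tree is induced by an edge exactly when every path with both ends in $A$ is disjoint from every path with both ends in $B$. A tree in which all nodes of degree at most two are labeled is determined by the partitions of the labels that its edges induce (Semple and Steel, 2003, Theorem 3.1.4). So $R$ determines the graph.

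For each unobserved $v$, choose observed $i,j,k$ in three different branches at $v$, and rescale $v$ so that $W_{iv}=1$. Multiplicativity gives $W_{vv}=R_{jk}/(R_{ij}R_{ik})$. For observed $l$ in the same tree, it gives $W_{vl}=R_{il}W_{vv}$ if $l$ is outside the branch of $i$, and $W_{vl}=R_{jl}W_{vv}/W_{vj}$ otherwise. For unobserved $u$ in the same tree, choose an observed $l$ such that $v$ lies between $u$ and $l$. Then $W_{uv}=W_{ul}W_{vv}/W_{vl}$. So $W$ is determined, and with it the colors and $M=W^{-1}-I_O$.

(b) Compute $R$. By Lemma 13, we may reject unless $R$ is block diagonal with no zeros inside the blocks. In each block, repeatedly find a pair $i,j$ whose rows are proportional outside $\{i,j\}$ and delete $j$, until at most two nodes remain. If (F) holds for some tree, such a pair always exists, because the property passes to principal submatrices. Reinserting each $j$ as a sibling of $i$ gives a tree satisfying (F). This takes $O(n^4)$ operations.

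Now construct $M$ as in Lemma 15. If $\Sigma$ has an explanation, so does each block, and $M$ is signed by Theorem 1 and Lemma 16. If $M$ is signed with $O\subseteq P$, then $\Sigma$ has an explanation by Lemma 10. Only one coloring needs testing. Indeed, observed nodes are in $P$, a nonzero diagonal entry dictates the color, and a node with zero diagonal entry has the color opposite to its neighbors. The construction and the test take $O(n^3)$ operations.

(c) Apply Lemmas 8 and 9 to the split forest plus $I_O$. Each nonzero $R_{X_iX_j}$ has the sign (5). In the product over the three paths, every edge and node occurs twice, except that the node where they meet occurs three times. So the sign of the product is the color of this node. It is an equation node exactly when at least two of the three legs have an arrowhead at the meeting node in the diagram. ∎

*Proof of Theorem 4.* Reduce the split forest of any explanation. The lower bounds, and the necessity of $M_{QQ}\prec0$, follow from Lemmas 10 and 11 and uniqueness. The converse part of Lemma 10, applied to the canonical forest, gives the rest. ∎

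*Proof of Theorem 2.* Let $Q$ be a path with $k$ nodes and Laplacian matrix $\Delta$. Attach two unobserved nodes of $P$ to each node of $Q$, and two observed leaves to each of these. Give every edge the entry $1$ and every node of $P$ the diagonal entry $2$, so that $M_{PP}\succ0$. Set $M_{QQ}=\eta I-\Delta$.

At $\eta=0$ the matrix is signed. By Lemma 8(3), $M[U]$ is invertible whenever each node of $Q\cap U$ has a neighbor in $P\cap U$. This covers the whole tree, the set of unobserved nodes, and the complement of any path between observed nodes together with any further observed nodes. Hence $\Sigma=(M^{-1})_{OO}$ is positive definite and, by Lemma 9, every $\sigma_{XY\cdot U}$ is nonzero with the sign (5). These properties persist for small $\eta>0$. Fix such an $\eta$. Condition (F) holds for the tree built in the proof of Lemma 14.

Consider the $2k$ paths $\pi_i$ that join sibling leaves $A_i,B_i$. They cover $P$, so
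$$\frac{\det\Sigma_{AB}}{\prod_i\sigma_{A_iB_i}}=\frac{\det M_{QQ}\,(\det M)^{2k-1}}{\prod_i\det M[-\pi_i]}.$$
All determinants on the right except $\det M_{QQ}$ have sign $(-1)^k$. So the ratio has the sign of $\det(\Delta-\eta I)$, which is negative. Thus (S) fails, and by the last statement of Theorem 1 there is no explanation.

Conditioning on a leaf deletes it from $M$, and dropping it pivots on it. In either case, pivot next on its neighbor. The $P$-block stays positive definite. The $Q$-block becomes $\eta I-\Delta-\gamma e_qe_q^T$ for some $q$ and some $\gamma\ge1/2$, which is negative definite for small $\eta$. Lemma 10 gives an explanation. ∎

## Appendix B: Proof of Theorem 5

For two variables, the bounds are the direct and reverse regression coefficients, as in the errors-in-variables bounds of Frisch (1934). The general proof tracks how slack is distributed along the path.

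The quantities in Section 4 make sense in any signed forest in which $X$ and $Y$ are connected. The matrix $J$ is signed, because its two diagonal blocks arise from those of $M$ by optimizing over the coordinates off $\pi$. Lemma 8(1) gives two facts. First, $|\det J[U]|$ is nondecreasing in each slack. Second, if an edge $uv$ with entry $m$ and $c_u\ne c_v$ joins subpaths $U_1\ni u$ and $U_2\ni v$, then
$$|\det J[U_1\cup U_2]|=|\det J[U_1]\det J[U_2]|+m^2\,|\det J[U_1-u]\det J[U_2-v]|.\tag{7}$$

Call a maximal subpath of one color a *run*. A piece is the first run without $X$, or a $Q$-run followed by a $P$-run. So the denominator of (2) is nonzero by Lemma 8(4) and (7).

If the colors alternate along $\pi$, define its *gain* as the product of $|M_{uv}|$ over the edges from $P$ to $Q$, divided by the same product over the edges from $Q$ to $P$. Each piece is then one edge, with $|\det|\ge m^2$ by (7). Applying this in both directions gives
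$$\ell_{XY}\le\text{gain}\le1/\ell_{YX}.\tag{8}$$

We pad vectors with zeros when needed, and use the following observation.

**Lemma 17.** *Let $B$ be a branch at $v\in P$ in a signed forest $M$. If $x\in\mathbb R^P$ has $x_v=0$ and $(Mx)_u=0$ for all $u\in B$, then $x$ vanishes on $B$.*

*Proof.* The restriction $x'$ of $x$ to $B$ has $M[B]x'=0$. Hence $x'^TM_{PP}x'=0$, so $M_{PP}x'=0$, and row $v$ of $Mx'$ vanishes too. Thus $Mx'=0$ and $x'=0$. ∎

**Step 1: The bounds hold.** Consider an explanation with a directed path from $X$ to $Y$, and let $M^\circ$ be its split forest. Reduction never joins trees, so $X$ and $Y$ are connected in $M^\circ$ and at every later stage. Their path in $M^\circ$ is $X,v_1',v_1,\dots,Y',Y$. It alternates in color and has gain $|\tau|$. For this path, (5) equals the sign of $\tau$. By Lemmas 8 and 9, it also equals the sign of $R_{XY}$.

First perform all reduction steps whose node $h$ is off the path. When a $Q$-node of the path is merged with another node, keep the former. These steps at most rescale inner nodes of the path and change its slacks, so (8) holds afterwards with gain $|\tau|$. Then perform the steps with $h$ on the path. These do not change the degrees of nodes off the path, so they end at the canonical forest.

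It remains to show that a step of the second kind does not increase $\ell_{XY}$, the case of $\ell_{YX}$ being symmetric. The step acts on $J$ as the same pivot. If the pivot block has determinant $p$, then the numerator of (2) is divided by $|p|$. At most one edge at $h$ is cut, and there are three cases.

- Neither edge is cut. Then $M_{hh}\ne0$, the pivot lies within one piece, and the denominator is divided by $|p|$.
- One edge is cut and the neighbors of $h$ have the same color. Then the cut disappears. By (7), fusing the two pieces does not decrease the denominator. The pivot then divides it by $|p|$.
- One edge is cut and the neighbors have different colors. Then $M_{hh}\neq0$ and the new edge is cut. The determinant of the piece containing $h$ is divided by $|p|$. The node across the cut gains slack, which cannot decrease the denominator.

In no case does $\ell_{XY}$ increase.

**Step 2: Condition (A) is necessary.** Keep the notation of Step 1, let $M$ be the final forest, and define $S^\circ$ in $M^\circ$ as $S$ was defined in $M$. Every node of $S^\circ$ that survives in the tree of $\pi$ lies in $S$. The other nodes of $S$ form whole branches at $X$, which appear when a path node is merged into $X$.

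Let $x$ satisfy the hypotheses of (A). We may assume that it is supported on the tree of $\pi$. Then $y=Mx$ is supported on $Q\setminus S$ within that tree. Put $x^\circ=(M^\circ)^{-1}y$. Since $M^{-1}$ is a principal submatrix of $(M^\circ)^{-1}$, the vector $x^\circ$ extends $x$, and $y^T(M^\circ)^{-1}y=y^Tx=0$. The $Q$-block of $(M^\circ)^{-1}$ is semidefinite, so $x^\circ$ vanishes on all equation nodes.

Now $M^\circ x^\circ=y$ says that $x^\circ$ solves, with zero errors, every structural equation in $S^\circ$. Each variable in $S^\circ$ has its equation in $S^\circ$, and so do its parents outside $Z$. By acyclicity, $x^\circ$ vanishes on $S^\circ$. In particular $x_X=0$, and Lemma 17 handles the remaining branches at $X$.

**Step 3: The values are attained.** Assume (A). An *allocation* assigns numbers $a,b\ge0$ to each edge $uv$ of $\pi$, where $u$ is nearer to $X$. We regard $a$ as slack taken from $u$, and $b$ as slack taken from $v$. With $m=M_{uv}$, we require $ab=m^2$ if $c_u=c_v$. We also require that no node gives more than its slack in total.

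Given an allocation, subtract $c_ua$ from $M_{uu}$ and $c_vb$ from $M_{vv}$, and replace the edge $uv$ as follows.

- If $c_u=c_v$, insert one node of the opposite color with diagonal entry $-c_u$. The two new edges have entries $\sqrt a$ and $c_um/\sqrt a$.
- If $c_u\neq c_v$, insert two nodes, so that the colors alternate, with diagonal entries $-c_ub/m^2$ and $c_ua$. The three new edges have entries $\sqrt\theta$, $1$ and $-m\sqrt\theta$, where $\theta=1+ab/m^2$.

Pivoting on the inserted nodes restores $M$. The new matrix $M'$ is signed, because its path alternates in color and no slack is exceeded. So $M'$ is a signed forest for $\Sigma$. The original edges contribute the following factors to its gain.

| Colors of $u,v$ | $P,P$ | $Q,Q$ | $P,Q$ | $Q,P$ |
|---|---|---|---|---|
| Factor | $\lvert m\rvert/b$ | $\lvert m\rvert/a$ | $(m^2+ab)/\lvert m\rvert$ | $\lvert m\rvert/(m^2+ab)$ |

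Define the *lower allocation* as follows. Edges from $P$ to $Q$ take nothing. Process each $Q$-run forwards, letting $a$ be all the slack left at $u$. Process each $P$-run backwards, letting $b$ be all the slack left at $v$. Up to sign, these numbers are the pivots of Gaussian elimination on the run, so they are positive by Lemma 8(4), and the slack left at the end is nonnegative. Each edge from $Q$ to $P$ takes all that remains at its two ends.

The absolute determinant of a piece is the product of these pivots, times $m^2+ab$ for its edge from $Q$ to $P$ if it has one. So the gain of the lower allocation is $\ell_{XY}$. The same construction from $Y$ to $X$ gives an *upper allocation*, whose gain from $X$ to $Y$ is $1/\ell_{YX}$.

Use $a$ as the only coordinate on edges with $c_u=c_v$. Since $b=m^2/a$ is convex in $a$, the allocations form a convex set. Consider the segment from the lower to the upper allocation, with the upper end excluded unless the two coincide. By continuity, it realizes every value claimed in the theorem. The slack left at $X$ is affine and nonnegative along the closed segment. So if it is zero at one of the points considered, it is zero for the lower allocation. In that case $J$ is singular on the first run, and so $M_{PP}$ is singular on the component of its graph that contains $X$.

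Fix a point of the segment, and let $\pi'$ be the path in $M'$. We apply Lemma 10 to $M'$. We need a matching in which each $P$-node of $\pi'$ other than $X$ is matched to its predecessor. By the rank argument in that lemma, such a matching exists if the only $x\in\mathbb R^P$ with
$$x=0\text{ on }\pi'-X,\qquad M'_{PP}x=0,\qquad (M'x)_q=0\text{ for all }q\in Q\setminus\pi'$$
is $x=0$. Take such an $x$, and let $\tilde x$ be its restriction to $S$.

If $x_X=0$, then $\tilde x$ satisfies the hypotheses of (A) for $M$. If $x_X\ne0$, then no slack is left at $X$. So $M_{PP}$ has a null vector $z$ supported on the component of $X$, and by Lemma 8(4) we can scale it so that $z_X=x_X$. On the part of this component that lies in $T_X-X$, the vectors $z$ and $x$ solve the same nonsingular system, so they agree. Extend $\tilde x$ by $z$ on the rest of the component. Again $\tilde x$ satisfies the hypotheses of (A).

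Hence $x$ vanishes on $S$. It vanishes on the remaining branches at nodes of $\pi'$ by Lemma 17, and on the other trees by invertibility. So the matching exists. In the resulting explanation, $\pi'$ becomes a directed path from $X$ to $Y$, and the absolute value of the causal effect is its gain. This also proves that (A) is sufficient. ∎

## References

Bandelt, H.-J. and Steel, M. A. (1995). Symmetric matrices representable by weighted trees over a cancellative abelian monoid. *SIAM Journal on Discrete Mathematics*, 8.

Bekker, P. A. and de Leeuw, J. (1987). The rank of reduced dispersion matrices. *Psychometrika*, 52.

Cai, Z. and Kuroki, M. (2008). On identifying total effects in the presence of latent variables and selection bias. *UAI*. arXiv:1206.3239.

Choi, M. J., Tan, V. Y. F., Anandkumar, A. and Willsky, A. S. (2011). Learning latent tree graphical models. *Journal of Machine Learning Research*, 12.

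Dai, H., Qiu, Y., Ng, I., Dong, X., Spirtes, P. and Zhang, K. (2025). Latent variable causal discovery under selection bias. *ICML*. arXiv:2512.11219.

Frisch, R. (1934). *Statistical Confluence Analysis by Means of Complete Regression Systems*. Oslo.

Jones, B. and West, M. (2005). Covariance decomposition in undirected Gaussian graphical models. *Biometrika*, 92.

Leung, D. and Drton, M. (2018). Algebraic tests of general Gaussian latent tree models. arXiv:1810.11526.

Peña, J. M. (2020a). Factorization of the partial covariance in singly-connected path diagrams. arXiv:2002.05226.

Peña, J. M. (2020b). Towards conditional path analysis. arXiv:2012.11281.

Rebane, G. and Pearl, J. (1987). The recovery of causal poly-trees from statistical data. *UAI*.

Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics*, 30.

Semple, C. and Steel, M. (2003). *Phylogenetics*. Oxford University Press.

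Sepehr, F. and Materassi, D. (2019). An algorithm to learn polytree networks with hidden nodes. *NeurIPS*.

Shiers, N., Zwiernik, P., Aston, J. A. D. and Smith, J. Q. (2016). The correlation space of Gaussian latent tree models and model selection without fitting. *Biometrika*, 103. arXiv:1508.00436.

Sullivant, S. (2008). Algebraic geometry of Gaussian Bayesian networks. *Advances in Applied Mathematics*, 40. arXiv:0704.0918.

Sullivant, S., Talaska, K. and Draisma, J. (2010). Trek separation for Gaussian graphical models. *Annals of Statistics*, 38. arXiv:0812.1938.

Vanderbei, R. J. (1995). Symmetric quasidefinite matrices. *SIAM Journal on Optimization*, 5.

Wright, S. (1921). Correlation and causation. *Journal of Agricultural Research*, 20.
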